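\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uuu}{\mathbf{u}}
\newcommand{\X}{\bm{X}}
\newcommand{\I}{\bm{I}}
\newcommand{\W}{\bm{W}}
\newcommand{\DD}{\bm{D}}
\newcommand{\M}{\bm{M}}
\newcommand{\T}{\bm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\dist}{\mathrm{dist}}

\title{Spectral gap based clustering and covering the Fiedler-carpet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

The inner cluster variances of the optimal vertex representatives of an
edge-weighted graph are estimated by the normalized Laplacian eigenvalues alone.
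Bolla, Winstein, You, Seidl and Abdelkhalek bounded the weighted
$2^{k-1}$-variance of the $(k-1)$-dimensional representatives by
$\eps_k=(\lambda_1+\dots+\lambda_{k-1})/\lambda_k$. Here it is proved that
already the $k$-variance is at most $9\eps_k$, and also at most
$\eps_k+O(\eps_k^{4/3})$, uniformly in $k$ and with no condition on the graph
beyond connectedness. The number of clusters needed in the worst case for the
bound $C\eps_k$ is shown to be infinite for $C<1$, equal to
$(2/C)^{k/2}e^{o(k)}$ for $1\le C\le2$, polynomial in $k$ for $C>2$, and
exactly $k$ for $C\ge9$. In particular, for the original bound $\eps_k$, the
necessary and sufficient number of clusters is $2^{k/2+o(k)}$.

\noindent
\textbf{Keywords}: normalized Laplacian, spectral gap, weighted $k$-variance,
Fiedler-carpet, determinantal sampling, ball covering.

\noindent
\textit{MSC2020}: 05C50, 62H30, 52C17.

\section{Introduction}

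In spectral clustering, the vertices of a graph are represented by means of the
eigenvectors belonging to the smallest normalized Laplacian eigenvalues
$0=\lambda_0<\lambda_1\le\dots\le\lambda_{k-1}$, and the representatives are
grouped by the weighted $k$-means algorithm. It is customary to choose $k$ so
that $\lambda_k$ is much larger than $\lambda_{k-1}$. To justify this rule, one
needs an estimate of the optimum $S_k^2$ of the $k$-means objective in terms of
the spectrum. For $k=2$, Bolla and Tusn\'ady~\cite{BT} proved that
$S_2^2\le\lambda_1/\lambda_2$, and they posed a conjecture for larger $k$.
Bolla, Winstein, You, Seidl and Abdelkhalek~\cite{BWYSA} called the system of
the first $k-1$ non-trivial eigenvectors the \textit{Fiedler-carpet}. Their main
theorem states that the representatives based on it satisfy
\begin{equation}\label{source}
 S_{2^{k-1}}^2\le\eps_k:=\frac{\lambda_1+\dots+\lambda_{k-1}}{\lambda_k},
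\end{equation}
provided $\lambda_{k-1}<\lambda_k$. They interpret this as a sign that generic
graphs call for far more clusters than eigenvectors.

Another line of research keeps $k$ clusters, but brings in the cuts of the graph.
Sharpening the structure theorem of Peng, Sun and Zanetti~\cite{PSZ}, Macgregor
and Sun~\cite[Lemma 4.1]{MS} proved that $S_k^2\le k\phi_k/\lambda_k$, where
$\phi_k$ is the minimum, over the $k$-partitions, of the largest conductance of a
part. Here $k\phi_k\ge\lambda_1+\dots+\lambda_{k-1}$, and long cycles show that
the ratio of the two sides is unbounded. The higher-order Cheeger inequalities of
Lee, Oveis Gharan and Trevisan~\cite{LOT}, and their recent sharp form due to
Li~\cite{Li}, bound conductances by $\sqrt{\lambda_{k-1}}$ times a function of
$k$. This route therefore requires $\lambda_k$ to be large compared to
$\sqrt{\lambda_{k-1}}$. Kwok, Lau, Lee, Oveis Gharan and
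Trevisan~\cite[Lemma 3.1]{KLLOT} avoid the square root for a single function,
which they approximate by one taking $O(k)$ values. Doing so in each coordinate,
however, produces $k^{O(k)}$ clusters.

Our aim is to find out how many clusters an estimate like~\eqref{source} really
needs. We prove that $S_k^2\le9\eps_k$, and that the factor 9 can be replaced by
$1+O(\eps_k^{1/3})$. So $2^{k-1}$ is reduced to the smallest possible value $k$
at the price of an absolute constant, and asymptotically at no price as
$\eps_k\to0$. We also prove that~\eqref{source} holds, with its right-hand side
unchanged, for $2^{k/2+o(k)}$ clusters, and that the exponent $k/2$ is best
possible. More generally, exponentially many clusters are needed for the bound
$C\eps_k$ precisely when $1\le C<2$, and the exponential rate is found for each
such $C$. The proofs do not use~\eqref{source}.

Section~\ref{pre} contains the notation and the two basic tools, a sum rule and a
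random choice of centers. The theorem on $k$ clusters is proved in
Section~\ref{main}, and the trade-off between the constant and the number of
clusters in Section~\ref{trade}. Section~\ref{sum} collects the conclusions and
what is left open. Two technical lemmas are proved in Appendix A, while the
extremal graphs are described in Appendix B.

\section{Inner variances versus spectra}\label{pre}

Throughout, $G=(V,\W)$ is a connected edge-weighted graph on $V=\{1,\dots,n\}$,
and $2\le k<n$. The matrix $\W=(w_{il})$ is symmetric and nonnegative, with zero
diagonal. It is scaled so that the generalized degrees $d_i=\sum_lw_{il}$, which
form the diagonal matrix $\DD$, sum to 1; further, $\Vol(U)=\sum_{i\in U}d_i$.
Let $\uuu_0,\dots,\uuu_{n-1}$ be orthonormal eigenvectors of the
\textit{normalized Laplacian} $\I-\DD^{-1/2}\W\DD^{-1/2}$, with eigenvalues
$0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$. Put
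$\x_j=\DD^{-1/2}\uuu_j=(x_{j1},\dots,x_{jn})^T$, where $\x_0$ is the all 1's
vector, and
$$
 \Lambda=\lambda_1+\dots+\lambda_{k-1},\qquad \eps=\eps_k=\Lambda/\lambda_k .
$$
The letters $A,A_1,A_2$ and the constants implied by $O(\cdot)$ are positive and
absolute.

The Euclidean norm is denoted by $|\cdot|$. For maps $g,h$ from $V$ to a
Euclidean space, let
$$
 \langle g,h\rangle=\sum_id_i\,g_i^Th_i,\qquad
 Q(g,h)=\sum_{i<l}w_{il}(g_i-g_l)^T(h_i-h_l),
$$
$\|g\|^2=\langle g,g\rangle$, and let $Q(g)=Q(g,g)$ be the \textit{energy} of
$g$. The $\x_j$'s form an orthonormal basis of the scalar functions, and
$Q(g,\x_j)=\lambda_j\langle g,\x_j\rangle$ for scalar $g$. So, if $P$ is the
orthogonal projection onto the span of $\x_0,\dots,\x_{k-1}$, applied
coordinatewise, then
\begin{equation}\label{poincare}
 \lambda_k\|g-Pg\|^2\le Q(g).
\end{equation}

The optimal $(k-1)$-dimensional \textit{representatives} are the rows of
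$\X_{k-1}^*=(\x_1,\dots,\x_{k-1})$. We attach the trivial coordinate to them,
which does not change their distances, and write
$$
 p_i=(1,x_{1i},\dots,x_{k-1,i})^T,\quad \rho_i=|p_i|\ge1,\quad
 K_{il}=p_i^Tp_l,\quad \nu_i=d_i\rho_i^2 .
$$
With $\nu(U)=\sum_{i\in U}\nu_i$, we have
\begin{equation}\label{iso}
 \sum_id_ip_ip_i^T=\I_k,\quad \nu(V)=k,\quad Q(p)=\Lambda,\quad
 (Pg)_i=\sum_ld_lK_{il}g_l .
\end{equation}

The \textit{inner variance} of a partition $(V_1,\dots,V_m)$ is
\begin{equation}\label{trace}
 \sum_{a=1}^m\sum_{i\in V_a}d_i|p_i-c_a|^2=\|p-\Pi p\|^2=k-\tr(\Pi P),
\end{equation}
where $c_a=\Vol(V_a)^{-1}\sum_{i\in V_a}d_ip_i$, and $\Pi$ is the orthogonal
projection onto the functions that are constant on the parts. Its minimum over
the partitions into at most $m$ parts is the \textit{weighted $m$-variance}
$$
 S_m^2=S_m^2(\X_{k-1}^*)=\min_{Z\subset\R^k,\ \#Z\le m}\
 \sum_id_i\,\dist(p_i,Z)^2 .
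$$
The same notation is used for other sets of columns. The inner variance is
additive over the columns and does not increase under refinement, so for $m\le n$
the minimum is attained with exactly $m$ parts. The rank of $\Pi$ is the number
of parts, and merging two parts subtracts a rank one projection from it.
Hence~\eqref{trace} gives
\begin{equation}\label{merge}
 S_{k-1}^2\ge1\qquad\text{and}\qquad S_k^2\le S_{k+1}^2+1 .
\end{equation}

As in~\cite{BT,KLLOT}, Lipschitz functions of the representatives will serve as
test functions. If $R_i=\dist(p_i,Z)$, then $Q(R)\le Q(p)$, and
by~\eqref{poincare},
\begin{equation}\label{dist}
 \|R\|^2\le\eps+\|PR\|^2 .
\end{equation}
Here $\|PR\|$ is the maximum of $\langle R,f\rangle$ over the functions
$f_i=v^Tp_i$ with $|v|=1$. These satisfy $\|f\|=1$ and $|f_i|\le\rho_i$.

For nonzero vectors $y,z$ we have
$|y-z|^2=(|y|-|z|)^2+|y||z|\,\bigl|y/|y|-z/|z|\bigr|^2$. Together with
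$st\ln^2(s/t)\le(s-t)^2$ for $s,t>0$, this yields
\begin{equation}\label{polar}
 y^Tz\,\Bigl|\frac y{|y|}-\frac z{|z|}\Bigr|^2\le|y-z|^2,\qquad
 y^Tz\,(\ln|y|-\ln|z|)^2\le|y-z|^2 .
\end{equation}
The use of the directions $p_i/\rho_i$ with the masses $\nu_i$ is familiar
from~\cite{LOT}.

By~\eqref{iso}, $\sum_ld_lK_{il}^2=\rho_i^2$, so $T_{il}=d_lK_{il}^2/\rho_i^2$
defines a stochastic matrix $\T$. The matrix with entries
$\nu_iT_{il}=d_id_lK_{il}^2$ is symmetric and, by the Schur product theorem,
positive semidefinite. Thus $\T$ is self-adjoint with respect to the weights
$\nu_i$, and its spectrum lies in $[0,1]$. We compare the quadratic forms
$$
 \Phi(g)=\frac12\sum_{i,l}\nu_iT_{il}|g_i-g_l|^2
 \qquad\text{and}\qquad
 \Gamma(g)=\sum_{i<l}w_{il}K_{il}|g_i-g_l|^2 .
$$
The next lemma is a graph version of the sum rule behind the universal eigenvalue
inequalities of Payne--P\'olya--Weinberger type, see~\cite{HS,CO}.

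\begin{lemma}\label{rule}
For every map $g$, we have $(\lambda_k-\lambda_{k-1})\Phi(g)\le\Gamma(g)$. If all
the $g_i$'s are unit vectors, then also $\lambda_k\Phi(g)\le\Gamma(g)+\Lambda$.
\end{lemma}

\begin{proof}
Let $\x_jg$ denote the pointwise product, and $a_j=\|\x_jg-P(\x_jg)\|^2$.
By~\eqref{iso},
$$
 \sum_{j=0}^{k-1}a_j=\sum_i\nu_i|g_i|^2-\sum_{i,l}d_id_lK_{il}^2\,g_i^Tg_l
 =\Phi(g).
$$
The identity $|sy-tz|^2=(s-t)(s|y|^2-t|z|^2)+st|y-z|^2$, summed over the edges,
and $Q(\x_j,\x_j|g|^2)=\lambda_j\|\x_jg\|^2$ give
\begin{equation}\label{ground}
 Q(\x_jg)-\lambda_j\|\x_jg\|^2=\sum_{i<l}w_{il}\,x_{ji}x_{jl}\,|g_i-g_l|^2 .
\end{equation}
Sum this over $j<k$ and expand in the eigenbasis. With
$b_{js}=\sum_id_ix_{ji}x_{si}g_i$,
$$
 \Gamma(g)=\sum_{j=0}^{k-1}\sum_{s=0}^{n-1}(\lambda_s-\lambda_j)|b_{js}|^2
 \ge\sum_{j=0}^{k-1}(\lambda_k-\lambda_j)a_j ,
$$
because the terms with $s<k$ cancel by $b_{js}=b_{sj}$, and
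$a_j=\sum_{s\ge k}|b_{js}|^2$. The first statement follows. For the second, note
that $a_j\le\|\x_jg\|^2=1$.
\end{proof}

For $U\subset V$, let $\M_U=\sum_{l\in U}d_lp_lp_l^T$. By the Cauchy--Binet
formula, $\det\M_U$ is the sum of $\det\M_F$ over the $k$-element subsets $F$ of
$U$. As $\M_V=\I_k$, the formula $\PP(Y=F)=\det\M_F$ defines a random $k$-element
set $Y\subset V$, the \textit{determinantal sample}; see~\cite{Lyons}, and
\cite{TL} for its use in spectral clustering. The following lemma is also a
consequence of the coupling of M{\o}ller and O'Reilly~\cite{MO}. We give a direct
proof.

\begin{lemma}\label{sample}
For every $i\in V$ and $c:V\to[0,\infty)$, we have
$\E\min_{l\in Y}c(l)\le\sum_lT_{il}\,c(l)$.
\end{lemma}

\begin{proof}
The eigenvalues of $\M_U$ lie in $[0,1]$, so their product is at most the
smallest one. Therefore
$$
 \PP(Y\subset U)=\det\M_U\le\frac{p_i^T\M_Up_i}{\rho_i^2}=\sum_{l\in U}T_{il}.
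$$
Take $U=\{l:c(l)>t\}$ and integrate over $t>0$.
\end{proof}

\section{Sampling the Fiedler-carpet: $k$ clusters suffice}\label{main}

\begin{theorem}\label{kclusters}
For every connected edge-weighted graph on $n$ vertices and every $2\le k<n$, the
weighted $k$-variance of the optimal $(k-1)$-dimensional representatives
satisfies
\begin{equation}\label{nine}
 S_k^2(\X_{k-1}^*)\le9\,\frac{\sum_{j=1}^{k-1}\lambda_j}{\lambda_k}=9\eps_k .
\end{equation}
Moreover, with an absolute constant $A$,
\begin{equation}\label{one}
 S_k^2(\X_{k-1}^*)\le\bigl(1+A\eps_k^{1/3}\bigr)\eps_k .
\end{equation}
\end{theorem}

\begin{proof}
Consider the relative squared distances
$$
 \kappa_{il}=\frac{|p_i-p_l|^2}{\rho_i^2+\rho_l^2},\qquad\text{for which}\qquad
 1-\kappa_{il}=\frac{2K_{il}}{\rho_i^2+\rho_l^2}
 =2\int_0^\infty(e^{-t\rho_i^2}p_i)^T(e^{-t\rho_l^2}p_l)\,dt .
$$
The matrix $(1-\kappa_{il})$ is thus positive semidefinite with unit diagonal, so
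it is the Gram matrix of some unit vectors $g_i$. For these,
$|g_i-g_l|^2=2\kappa_{il}$ and
$$
 K_{il}|g_i-g_l|^2=(1-\kappa_{il})|p_i-p_l|^2\le|p_i-p_l|^2 ,
$$
whence $\Gamma(g)\le\Lambda$. As $\lambda_{k-1}\le\eps\lambda_k$,
Lemma~\ref{rule} shows that $\Phi:=\Phi(g)=\sum_{i,l}\nu_iT_{il}\kappa_{il}$
satisfies
\begin{equation}\label{Phi}
 \Phi\le2\eps,\qquad\text{and}\qquad
 \Phi\le\frac{\eps}{1-\eps}\quad\text{if }\eps<1 .
\end{equation}

First let $\eps\ge0.196$. Use the origin and the points $p_l$ $(l\in Y)$ as $k+1$
centers. By Lemma~\ref{sample}, with $c(l)=\min\{\rho_i^2,|p_i-p_l|^2\}$,
\begin{equation}\label{kplus}
 S_{k+1}^2\le\sum_{i,l}\nu_iT_{il}
 \min\Bigl\{1,\frac{|p_i-p_l|^2}{\rho_i^2}\Bigr\}.
\end{equation}
We claim that
$$
 \min\Bigl\{1,\frac{|p_i-p_l|^2}{\rho_i^2}\Bigr\}+
 \min\Bigl\{1,\frac{|p_i-p_l|^2}{\rho_l^2}\Bigr\}\le\frac{25}4\kappa_{il}.
$$
By symmetry, assume that $s=\rho_l/\rho_i\ge1$. If $s\le2$, then the left-hand
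side is at most $(s+1/s)^2\kappa_{il}\le\frac{25}4\kappa_{il}$. If $s>2$, then
$\kappa_{il}\ge(s-1)^2/(1+s^2)\ge\frac15$, so the first term is at most
$5\kappa_{il}$, while the second is at most
$(1+s^{-2})\kappa_{il}\le\frac54\kappa_{il}$. This proves the claim.
Symmetrizing~\eqref{kplus} and using~\eqref{merge}, we get
$$
 S_k^2\le1+\frac{25}8\Phi .
$$
For $\eps\ge\frac12$, this is at most $1+\frac{25}4\eps\le9\eps$. For
$0.196\le\eps\le\frac12$, it is at most $1+\frac{25}8\cdot\frac{\eps}{1-\eps}$.
The last function is convex, and it is below $9\eps$ at both ends of the interval
($1.762<1.764$ and $4.125<4.5$). So~\eqref{nine} holds for $\eps\ge0.196$.

Now let $\eps\le0.196$. By Lemma~\ref{sample}, we can fix a $k$-element set $Y$
such that the numbers $\Delta_i=\min_{l\in Y}\kappa_{il}$ satisfy
$\sum_i\nu_i\Delta_i\le\Phi$. Put $R_i=\min_{l\in Y}|p_i-p_l|$ and
$\sigma=\|R\|$, so that $S_k^2\le\sigma^2$. For $l\in Y$ and $t=|p_i-p_l|\ge R_i$
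we have $\kappa_{il}\ge t^2/(\rho_i^2+(\rho_i+t)^2)$, which is increasing in $t$.
Consequently,
$$
 R_i^2\le\Delta_i\rho_i^2\bigl(1+(1+R_i/\rho_i)^2\bigr).
$$
If $\|f\|=1$ and $|f_i|\le\rho_i$, then by the Cauchy--Schwarz inequality,
$$
 \langle R,f\rangle^2\le\Bigl(\sum_i\nu_i\Delta_i\Bigr)
 \sum_id_i\bigl(f_i^2+(|f_i|+R_i)^2\bigr)\le\Phi\bigl(1+(1+\sigma)^2\bigr).
$$
Hence, by~\eqref{dist} and~\eqref{Phi},
$$
 \sigma^2\le\eps+\frac{\eps}{1-\eps}\,(2+2\sigma+\sigma^2).
$$
The right-hand side divided by $\sigma^2$ is strictly decreasing in $\sigma$. So
$\sigma>3\sqrt\eps$ would imply
$9\eps<\eps+\frac{\eps}{1-\eps}(2+6\sqrt\eps+9\eps)$, that is,
$6<6\sqrt\eps+17\eps$. But $6\sqrt\eps+17\eps\le6\cdot0.443+17\cdot0.196=5.99$.
This completes the proof of~\eqref{nine}.

To prove~\eqref{one}, put $h=\eps^{1/3}$. In view of~\eqref{nine}, we may assume
that $h\le1/144$. Lemma~\ref{core} of Appendix A, which is deduced
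from~\eqref{nine}, provides a set $Z$ of at most $k$ centers and a set
$U\subset V$ such that $R_i=\dist(p_i,Z)$ satisfies
$$
 \sum_{i\in U}d_iR_i^2\le44h\eps,\qquad \nu(V\setminus U)\le36h .
$$
Splitting $\langle R,f\rangle$ into the sums over $U$ and $V\setminus U$, we
obtain $\|PR\|\le\sqrt{44h\eps}+\sqrt{36h}\,\|R\|$. By~\eqref{dist},
$\|R\|^2\le\eps+88h\eps+72h\|R\|^2$, and so $S_k^2\le\|R\|^2\le(1+320h)\eps$.
\end{proof}

We add a few comments.
\begin{itemize}
\item
For every $k$, both the number of clusters and the leading coefficient 1
in~\eqref{one} are optimal. The windmills of Appendix B have $\eps_k\to0$ and
$S_k^2=\eps_k/(1+\eps_k)$, whereas $S_{k-1}^2\ge1$.

\item
As we recall it, the conjecture of~\cite{BT} reads $S_k^2\le(k-1)\eps_k$. In this
form, Theorem~\ref{kclusters} proves it for all $k\ge10$ and shows that the
factor need not grow with $k$. For $3\le k\le9$, it gives the factor $k-1$ only
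when $\eps_k$ is small.

\item
By~\eqref{merge}, $S_k^2\le9\eps_kS_{k-1}^2$. So the separation condition of
Ostrovsky, Rabani, Schulman and Swamy~\cite{ORSS}, which is invoked
in~\cite{BWYSA} for the $k$-means step, can be verified from the eigenvalues.
\end{itemize}

\section{Covering the Fiedler-carpet: clusters versus the constant}\label{trade}

Let $m(k,C)$ be the least $m$ such that $S_m^2(\X_{k-1}^*)\le C\eps_k$ holds for
all connected edge-weighted graphs on more than $k$ vertices, with any choice of
the eigenvectors. If there is no such $m$, put $m(k,C)=\infty$.

\begin{theorem}\label{phase}
There is an absolute constant $A$ such that the following hold for every $k\ge2$.
\begin{itemize}
\item[(a)] If $C<1$, then $m(k,C)=\infty$.
\item[(b)] If $1\le C\le2$, then
$(2/C)^{(k-1)/2}\le m(k,C)\le(2/C)^{k/2}\,e^{A\sqrt{k\ln k}}$.
\item[(c)] If $2<C<9$, then $k\le m(k,C)\le k^{A/(C-2)}$.
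\item[(d)] If $C\ge9$, then $m(k,C)=k$.
\end{itemize}
The lower bounds remain valid if only graphs with $\lambda_{k-1}<\lambda_k$ are
admitted.
\end{theorem}

The centers are first constructed in the case when $\lambda_{k-1}$ is not
extremely close to $\lambda_k$.

\begin{proposition}\label{cover}
Let $N\ge1$ be an integer and $\beta,\gamma\in(0,1]$. If
$\lambda_k-\lambda_{k-1}\ge\gamma\lambda_k$, then
$$
 S_m^2(\X_{k-1}^*)\le\Bigl(2\beta+\frac{A_1}N\Bigr)\eps_k
 \qquad\text{for some}\quad m\le\beta^{-k/2}\,k^N\,(kN/\gamma)^{A_1}.
$$
\end{proposition}

\begin{proof}
\textit{Directions.} We find at most $k^N$ lines through the origin such that the
distances $t_i$ of the $p_i$'s from the nearest line satisfy
\begin{equation}\label{lines}
 \sum_id_it_i^2\le2(1+1/N)\eps .
\end{equation}
This is done by averaging samples, as in Maurey's empirical method~\cite{Pisier}.
Let $g_i=p_i/\rho_i$. By~\eqref{polar} and Lemma~\ref{rule}, $\Phi(g)\le2\eps$.
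Take independent copies $Y_1,\dots,Y_N$ of $Y$, and let $H$ be the set of the
averages $(g_{l_1}+\dots+g_{l_N})/N$ with $l_s\in Y_s$. Applying
Lemma~\ref{sample} to $Y_1,\dots,Y_N$ in turn,
\begin{align*}
 \E\,\dist(g_i,H)^2
 &\le\sum_{l_1,\dots,l_N}T_{il_1}\cdots T_{il_N}
   \Bigl|g_i-\frac1N\sum_{s=1}^Ng_{l_s}\Bigr|^2\\
 &=|g_i-(\T g)_i|^2+\frac1N\bigl(|g_i|^2-|(\T g)_i|^2\bigr).
\end{align*}
Summed with the weights $\nu_i$, the right-hand side is the quadratic form of
$(\I-\T)^2+(\I-\T^2)/N$ at $g$, whereas $\Phi(g)$ is that of $\I-\T$. For
$0\le s\le1$, we have $(1-s)^2+(1-s^2)/N\le(1+1/N)(1-s)$. So, for some outcome,
$\sum_i\nu_i\dist(g_i,H)^2\le(1+1/N)\Phi(g)$. Draw a line through the origin and
each point of $H$. Then $t_i\le\rho_i\dist(g_i,H)$, and~\eqref{lines} follows.

\textit{Lengths.} By~\eqref{polar} and Lemma~\ref{rule},
$\Phi(\ln\rho)\le\eps/\gamma$. By Lemma~\ref{sample}, some $k$-element set $F$
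satisfies $\sum_i\nu_i\min_{l\in F}(\ln\rho_i-\ln\rho_l)^2\le2\eps/\gamma$. Let
$U_0$ be the set of those $i$ for which the minimum exceeds $2N/\gamma$. Then
$\nu(U_0)\le\eps/N$. We assign $U_0$ to a center at the origin, at cost
$\nu(U_0)$. Outside $U_0$, the integer $s_i=\lfloor\ln\rho_i\rfloor$ takes only
$O(k\sqrt{N/\gamma})$ values.

\textit{Cores.} If $\eps\le1/(36N^2)$, take the set $U$ and the centers of
Lemma~\ref{core} with $h=1/(4N)$. Otherwise, let $U=\emptyset$. In both cases $U$
is served by at most $k$ centers at cost at most $10\eps/N$, and
\begin{equation}\label{rest}
 \nu(V\setminus U)\le576\,kN^2\eps .
\end{equation}

\textit{Covering.} Let $\eta=1/(\sqrt k\,N^2)$, and fix a unit direction on each
line. For $i\notin U_0\cup U$, let $v$ be the direction of the line nearest to
$p_i$, and put $\theta=\eta e^{s_i}$, so that $\theta\le\eta\rho_i<e\theta$.
Round $v^Tp_i$ towards zero to an integer multiple $a\theta$ of $\theta$, and
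round $t_i+\theta$ upwards to an integer multiple $b\theta$. Then $p_i$ lies in
the ball with center $a\theta v$ and radius $b\theta\le t_i+2\eta\rho_i$. Since
$|v^Tp_i|$ and $t_i$ are at most $\rho_i$, both $|a|$ and $b$ are $O(1/\eta)$.
The ball is determined by $(v,s_i,a,b)$, so at most $k^N(kN/\gamma)^{O(1)}$
different balls occur.

By a theorem of Rogers~\cite{Rogers}, for $r\ge1$ a ball of radius $r$ in $\R^k$
can be covered by $O(k^{5/2}r^k)$ unit balls. (He assumes $k\ge9$; for smaller
$k$, the volume bound $(3r)^k$ suffices.) So each of our balls can be covered by
$O(k^{5/2}\beta^{-k/2})$ balls of $\sqrt\beta$ times its radius. Take all their
centers. By~\eqref{lines} and~\eqref{rest}, the remaining vertices cost at most
$$
 \beta\sum_{i\notin U_0\cup U}d_i(t_i+2\eta\rho_i)^2
 \le\beta\eps\Bigl(\sqrt{2+2/N}+\frac{48}N\Bigr)^2
 =\bigl(2\beta+O(1/N)\bigr)\eps .
$$
Adding up the three costs and the numbers of centers gives the statement.
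\end{proof}

\begin{proof}[Proof of Theorem~\ref{phase}]
Part (a) and the lower bounds in (b)--(d) are proved in Appendix B. The upper
bound in (d) is Theorem~\ref{kclusters}. For the other upper bounds, we show that
for every graph, every integer $N\ge1$ and every $\beta\in(0,1]$,
\begin{equation}\label{general}
 S_m^2\le\max\Bigl\{1,\,2\beta+\frac{A_2}N\Bigr\}\,\eps_k
 \qquad\text{for some}\quad m\le\beta^{-k/2}k^N(kN)^{A_2}.
\end{equation}

Put $\tau=10^{-4}k^{-5}/N$, and let $q$ be the largest index in $\{1,\dots,k\}$
with $\lambda_q-\lambda_{q-1}\ge\tau\lambda_k/k$. It exists, since the $k$
differences add up to $\lambda_k$. By its maximality,
$\xi:=1-\lambda_q/\lambda_k\le\tau$. The columns $\x_1,\dots,\x_{q-1}$ and
$\x_q,\dots,\x_{k-1}$ are treated separately; an empty group needs no treatment.

To the first group we apply Proposition~\ref{cover}, with $q$ in place of $k$ and
$\gamma=\tau/k$. It gives a partition into at most $\beta^{-k/2}k^N(kN)^{O(1)}$
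parts, in which the inner variance of these columns is at most
$$
 \Bigl(2\beta+\frac{A_1}N\Bigr)\sum_{j<q}\frac{\lambda_j}{(1-\tau)\lambda_k}
 \le\bigl(2\beta+O(1/N)\bigr)\sum_{j<q}\frac{\lambda_j}{\lambda_k}.
$$

For the second group, two parts are enough. By Lemma~\ref{close} of Appendix A
and $\xi\le10^{-4}k^{-5}$, there is a 2-partition in which the inner variance of
$\x_q$ is at most $1-\sqrt\xi/(100k^{3/2})\le1-k\xi$. Each of the other columns
contributes at most 1. So the inner variance of the second group is at most
$$
 (k-q)-k\xi\le(k-q)(1-\xi)\le\sum_{j=q}^{k-1}\frac{\lambda_j}{\lambda_k}.
$$
The common refinement of the two partitions proves~\eqref{general}.

For (b), choose $N=\lceil2A_2+\sqrt{k/\ln k}\,\rceil$ and $2\beta=C-A_2/N$. As
$A_2/N\le\frac12$, we have $\beta^{-k/2}\le(2/C)^{k/2}e^{A_2k/N}$. Both
$e^{A_2k/N}$ and $k^N(kN)^{A_2}$ are $e^{O(\sqrt{k\ln k})}$. For (c), choose
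$\beta=1$ and $N=\lceil A_2/(C-2)\rceil=O(1/(C-2))$, and note that
$k^N(kN)^{A_2}=k^{O(N)}$.
\end{proof}

The case $C=1$ deserves two comments.
\begin{itemize}
\item
It says that $m(k,1)=2^{k/2+O(\sqrt{k\ln k})}$. So, for all sufficiently large
$k$, inequality~\eqref{source} holds with roughly the square root of the number
of clusters used there, and no smaller exponential rate is possible.

\item
For these $k$, we also get an independent proof of~\eqref{source}. This may be of
use, as we could not verify two steps of the argument of~\cite{BWYSA} when $k>2$.
The variance of a sum of folded coordinates is compared there to
$S_{2^{k-1}}^2$ without the cross terms, and a Lipschitz bound in the $\ell_1$
norm is applied in the Euclidean norm.
\end{itemize}

\section{Summary}\label{sum}

The ratio $\eps_k=(\lambda_1+\dots+\lambda_{k-1})/\lambda_k$ controls the
clustering of the $(k-1)$-dimensional representatives in the following ways.
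\begin{itemize}
\item
With $k$ clusters, the sum of the inner variances is at most $9\eps_k$, and at
most $(1+o(1))\eps_k$ as $\eps_k\to0$. No assumption is made on the cuts or on
the cluster sizes.
\item
For the bound $C\eps_k$ with $1\le C<2$, the worst case requires
$(2/C)^{k/2}e^{o(k)}$ clusters, and this many suffice. Polynomially many suffice
for $C>2$, while no number depending on $k$ alone does for $C<1$.
\item
The best absolute constant in~\eqref{nine} lies between 2 and 9, and we have not
determined it. Nor do our estimates determine $m(k,1)$ for small $k\ge3$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BT} Bolla, M. and Tusn\'ady, G., Spectra and optimal partitions of
weighted graphs. \textit{Discrete Math.} \textbf{128} (1994), 1--20.

\bibitem{BWYSA} Bolla, M., Winstein, V., You, T., Seidl, F., and Abdelkhalek, F.,
Regularity based spectral clustering and mapping the Fiedler-carpet.
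arXiv:2112.10637 (2021).

\bibitem{CO} Chung, F. and Oden, K., Weighted graph Laplacians and isoperimetric
inequalities. \textit{Pacific J. Math.} \textbf{192} (2000), 257--273.

\bibitem{CT} Cover, T.M. and Thomas, J.A., \textit{Elements of Information
Theory}, 2nd ed. Wiley (2006), Chapter 10.

\bibitem{HS} Harrell, E.M. and Stubbe, J., On trace identities and universal
eigenvalue estimates for some partial differential operators. \textit{Trans.
Amer. Math. Soc.} \textbf{349} (1997), 1797--1809.

\bibitem{KLLOT} Kwok, T.C., Lau, L.C., Lee, Y.T., Oveis Gharan, S., and Trevisan,
L., Improved Cheeger's inequality: analysis of spectral partitioning algorithms
through higher order spectral gap. In \textit{Proc. STOC} (2013);
arXiv:1301.5584.

\bibitem{LOT} Lee, J.R., Oveis Gharan, S., and Trevisan, L., Multiway spectral
partitioning and higher-order Cheeger inequalities. \textit{J. ACM} \textbf{61}
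(2014), Article 37.

\bibitem{Li} Li, Y., A sharp higher-order Cheeger inequality. arXiv:2609.35369
(2026).

\bibitem{Lyons} Lyons, R., Determinantal probability measures. \textit{Publ.
Math. IH\'ES} \textbf{98} (2003), 167--212.

\bibitem{MS} Macgregor, P. and Sun, H., A tighter analysis of spectral
clustering, and beyond. In \textit{Proc. ICML} (2022); arXiv:2208.01724.

\bibitem{MO} M{\o}ller, J. and O'Reilly, E., Couplings for determinantal point
processes and their reduced Palm distributions with a view to quantifying
repulsiveness. arXiv:1806.07347 (2018).

\bibitem{ORSS} Ostrovsky, R., Rabani, Y., Schulman, L.J., and Swamy, C., The
effectiveness of Lloyd-type methods for the $k$-means problem. \textit{J. ACM}
\textbf{59} (2012), Article 28.

\bibitem{PSZ} Peng, R., Sun, H., and Zanetti, L., Partitioning well-clustered
graphs: spectral clustering works! \textit{SIAM J. Comput.} \textbf{46} (2017),
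710--743.

\bibitem{Pisier} Pisier, G., Remarques sur un r\'esultat non publi\'e de B.
Maurey. \textit{S\'eminaire d'Analyse Fonctionnelle} (1980--1981), Exp. No. 5.

\bibitem{Rogers} Rogers, C.A., Covering a sphere with spheres.
\textit{Mathematika} \textbf{10} (1963), 157--164.

\bibitem{TL} Tremblay, N. and Loukas, A., Approximating spectral clustering via
sampling: a review. arXiv:1901.10204 (2019).

\end{thebibliography}

\section*{Appendix A}

The first lemma says that, for small $\eps$, the vertices represented close to a
center contribute much less than $\eps$ to the variance. Of
Theorem~\ref{kclusters}, only~\eqref{nine} is used.

\begin{lemma}\label{core}
Let $\eps\le1/36$ and $0<h\le1/4$. There are $U\subset V$ and $Z\subset\R^k$ with
$\#Z\le k$ such that
$$
 \sum_{i\in U}d_i\,\dist(p_i,Z)^2\le(12\sqrt\eps+32h)\,\eps,\qquad
 \nu(V\setminus U)\le36\,\eps/h^2 .
$$
\end{lemma}

\begin{proof}
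Take an optimal $k$-partition with centers $c_1,\dots,c_k$, and let $U$ be the
set of those $i$ for which $|p_i-c_a|\le h|c_a|$ with some $a$. If $i\notin U$,
then $\rho_i\le|p_i-c_a|+|c_a|\le(2/h)|p_i-c_a|$ for every $a$. So the second
inequality follows from~\eqref{nine}.

As in~\cite{PSZ,MS}, the centers are nearly orthogonal. Indeed, let $\chi_a$ be
the indicator of $V_a$ divided by $\sqrt{\Vol(V_a)}$. The Gram matrix
$\bm\Sigma$ of the vectors $\sqrt{\Vol(V_a)}\,c_a$ has entries
$\langle P\chi_a,\chi_b\rangle$. Hence $\I_k-\bm\Sigma$ is positive semidefinite,
and by~\eqref{trace} its trace is $S_k^2\le\frac14$. Thus
$\Sigma_{aa}\ge\frac34$, and $|\Sigma_{ab}|\le\frac14$ for $a\ne b$. It follows
that $c_a\ne0$ and $|c_a^Tc_b|\le\frac13|c_a||c_b|$, so
$|c_a-c_b|^2\ge\frac23(|c_a|^2+|c_b|^2)$. In particular,
$$
 |c_a-c_b|>\tfrac12(|c_a|+|c_b|)\qquad\text{and}\qquad|c_a-c_b|>\tfrac34|c_a| .
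$$
Therefore the balls $B_a$ with center $c_a$ and radius $|c_a|/2$ are disjoint,
and the points of $B_a$ are at distance at least $|c_a|/4$ from the other
centers.

Let $\varphi(s)=s$ on $[0,h]$, and let $\varphi$ decrease linearly from $h$ to 0
on $[h,\frac12]$. Its slope there is at least $-4h$. Define a continuous map
$\Psi:\R^k\to\R^k$ by
$$
 \Psi(y)=\frac{\varphi(s)}s\,(y-c_a)\quad\text{for }y\in B_a,\quad
 \text{where }s=\frac{|y-c_a|}{|c_a|},
$$
with $\Psi(c_a)=0$, and by $\Psi=0$ outside the balls. Put $g_i=\Psi(p_i)$. On
$B_a$ we have $|\Psi(y)|\le\min\{|y-c_a|,|c_a|/4\}$. Hence
$|g_i|\le\min_b|p_i-c_b|$ for all $i$, and $\|g\|\le3\sqrt\eps\le\frac12$.

Off finitely many spheres, $\Psi$ is smooth with a symmetric Jacobian, whose
eigenvalues are among $\varphi'(s)$, $\varphi(s)/s$ and 0. Integrating along a
segment, $\Psi(y)-\Psi(z)=\bm J(y-z)$, where $\bm J$ is symmetric with
eigenvalues in $[-4h,1]$. As $t^2\le t+8h$ on this interval,
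$$
 |g_i-g_l|^2\le(g_i-g_l)^T(p_i-p_l)+8h|p_i-p_l|^2 .
$$
If $g^{(0)},\dots,g^{(k-1)}$ are the coordinate functions of $g$, then
$Q(g,p)=\sum_{j<k}\lambda_j\langle g^{(j)},\x_j\rangle\le\Lambda\|g\|$. So
$Q(g)\le(3\sqrt\eps+8h)\Lambda$, and by~\eqref{poincare},
$$
 \|g-Pg\|^2\le(3\sqrt\eps+8h)\,\eps .
$$
Finally, $(Pg)_i=\bm Bp_i$ with a $k\times k$ matrix $\bm B$ of Frobenius norm
$\|Pg\|\le\frac12$. Let $Z$ consist of the points $z_a=(\I_k-\bm B)^{-1}c_a$. If
$|p_i-c_a|\le h|c_a|$, then $g_i=p_i-c_a$, so
$g_i-(Pg)_i=(\I_k-\bm B)(p_i-z_a)$ and $|p_i-z_a|\le2|g_i-(Pg)_i|$. The first
inequality follows.
\end{proof}

The second lemma concerns a single eigenvector. It is needed for eigenvalues just
below $\lambda_k$, where the gain of order $\sqrt\xi$ is much larger than $\xi$.

\begin{lemma}\label{close}
If $1\le j<k$ and $\xi=1-\lambda_j/\lambda_k$, then
$S_2^2(\x_j)\le1-\sqrt\xi/(100k^{3/2})$.
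\end{lemma}

\begin{proof}
We may assume that $\xi>0$. Write $f=\x_j$, $\mu=1/(2k+2)$ and
$\ell=(\mu\xi)^{-1/2}\ge1$. Let $\omega$ be the probability measure on $\R$ that
puts mass $d_if_i^2$ at $\ln|f_i|$ for every $i$ with $f_i\ne0$. We claim that
some closed interval of length $2\ell$ has mass greater than $\mu$.

Suppose not. Collect atoms from the left until their mass reaches $\mu$, discard
the subsequent atoms within distance $2\ell$ of the last one collected, and
repeat. Each round uses up less than $2\mu=1/(k+1)$ of the mass. So we obtain
sets $H_0,\dots,H_k$ of mass at least $\mu$ each, at mutual distances greater
than $2\ell$. The functions $\psi_a(t)=\max\{0,1-\dist(t,H_a)/\ell\}$ have
disjoint supports. For $\psi=\sum_{a=0}^k\alpha_a\psi_a$, put
$g_i=\psi(\ln|f_i|)$, and $g_i=0$ if $f_i=0$. The condition $P(fg)=0$ consists of
$k$ homogeneous linear equations, so it has a solution with
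$\max_a|\alpha_a|=1$. Then $\psi$ is $(1/\ell)$-Lipschitz and $\|fg\|^2\ge\mu$.
By~\eqref{poincare}, \eqref{ground} and~\eqref{polar},
$$
 \xi\lambda_k\mu\le(\lambda_k-\lambda_j)\|fg\|^2
 \le\sum_{i<l}w_{il}f_if_l(g_i-g_l)^2\le\frac{Q(f)}{\ell^2}=\xi\lambda_j\mu .
$$
This contradicts $\lambda_j<\lambda_k$, and the claim is proved.

Consequently, some closed interval of length 1 has mass at least $\mu/(3\ell)$.
After changing the sign of $f$ if necessary, there is a $t>0$ such that
$U=\{i:t\le f_i\le et\}$ satisfies $\sum_{i\in U}d_if_i^2\ge\mu/(6\ell)$. Use the
center $t$ on $U$ and the center 0 elsewhere. On $U$, we have
$f_i^2-(f_i-t)^2\ge tf_i\ge f_i^2/e$. Since $\mu\ge1/(3k)$,
$$
 1-S_2^2(f)\ge\frac{\mu}{6e\ell}=\frac{\mu^{3/2}\sqrt\xi}{6e}
 \ge\frac{\sqrt\xi}{100k^{3/2}},
$$
as required.
\end{proof}

\section*{Appendix B}

Three families of graphs give the lower bounds of Theorem~\ref{phase}. In each of
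them, $k\ge2$ is fixed and $\lambda_{k-1}<\lambda_k$. The edge-weights are given
before scaling.

\medskip\noindent
\textbf{Windmills: the lower bound in (c) and (d).}
Take $k$ disjoint edges of weight 1, and join a hub to their $2k$ endpoints by
edges of weight $\delta<1$. The positive eigenvalues are $\delta/(1+\delta)$,
$(1+2\delta)/(1+\delta)$ and $(2+\delta)/(1+\delta)$, with multiplicities $k-1$,
1 and $k$. The first eigenspace consists of the functions that vanish at the hub,
are constant on each of the $k$ edges, and sum to zero. The hub has generalized
degree $d=\delta/(1+2\delta)$, and $\eps_k=(k-1)d\to0$ as $\delta\to0$. Since
$S_{k-1}^2\ge1$ by~\eqref{merge}, we get $m(k,C)\ge k$ for every $C$.

In $\X_{k-1}^*$, the hub is represented by the origin. The $k$ edges are
represented by the vertices of a regular simplex, each of weight $(1-d)/k$ and
squared norm $(k-1)/(1-d)$. With $k$ centers, two of these $k+1$ points must
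share a center. For small $\delta$, the cheapest pair is the origin and a vertex,
which gives
$$
 S_k^2=\frac{d(1-d)/k}{d+(1-d)/k}\cdot\frac{k-1}{1-d}=\frac{\eps_k}{1+\eps_k}.
$$

\medskip\noindent
\textbf{Contracted cubes: the lower bound in (b).}
Put $r=k-1$ and let $M\ge2$. Divide the coordinates of the cube $\{0,1\}^{Mr}$
into $r$ blocks of size $M$. Identify the vertices having the same block sums
$(y_1,\dots,y_r)$, and add up the parallel edges. The degrees of the resulting
graph make the $y_s$'s independent binomial variables with parameters $M$ and
$\frac12$. Its eigenfunctions are those of the cube that are symmetric within the
blocks, so its eigenvalues are $2(j_1+\dots+j_r)/(Mr)$, where $0\le j_s\le M$.
Hence $\lambda_1=\dots=\lambda_r=\lambda_k/2$ and $\eps_k=r/2$. Up to an
orthogonal transformation, the representatives have coordinates
$(2y_s-M)/\sqrt M$.

As $M\to\infty$, their distribution converges to that of a standard Gaussian
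vector $\zeta\in\R^r$, together with the second moments, and therefore in the
quadratic Wasserstein distance. Distances from a set are 1-Lipschitz, so $S_m^2$
converges to $\inf_{\#Z\le m}\E\,\dist(\zeta,Z)^2$. This is at least $rm^{-2/r}$
by Shannon's rate--distortion bound~\cite{CT}. Indeed, let $\hat\zeta$ be the
point of $Z$ nearest to $\zeta$, and let $\mathcal I$ and $\mathcal H$ denote
mutual information and differential entropy. Then
$$
 \ln m\ge\mathcal I(\zeta;\hat\zeta)\ge\mathcal H(\zeta)-\mathcal H(\zeta-\hat\zeta)
 \ge\frac r2\ln\frac{r}{\E|\zeta-\hat\zeta|^2}.
$$
So, if $S_m^2\le C\eps_k$ for all $M$, then $rm^{-2/r}\le Cr/2$, that is,
$m\ge(2/C)^{(k-1)/2}$.

\medskip\noindent
\textbf{Geometric paths: part (a).}
Let $M>k$, and consider the path on $\{0,\dots,M\}$ with $w_{i,i+1}=4^{-i}$. Here
$4^id_i$ lies between two positive absolute constants. For $1\le j<M$ and
$\theta=\pi j/M$, the sequence $f_i=2^i\cos(i\theta+\alpha)$, $i\in\mathbb Z$,
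satisfies
$$
 \tfrac45f_{i-1}+\tfrac15f_{i+1}=\tfrac45\cos\theta\cdot f_i .
$$
Choose $\alpha$ so that $f_{-1}=f_1$. As $f_{i+M}=(-1)^j2^Mf_i$, also
$f_{M-1}=f_{M+1}$. Thus the restriction of $f$ to the path is an eigenvector of
$\DD^{-1}\W$. The remaining two normalized Laplacian eigenvalues are 0 and 2, so
$\lambda_j=1-\frac45\cos(\pi j/M)$, and $\x_j$ is proportional to $f$. From
$\sum_{i=0}^{M-1}\cos^2(i\theta+\alpha)=M/2$, we get $|x_{ji}|=O(2^i/\sqrt M)$.

If $a$ is the least element of a cluster $U$, then $\Vol(U)\ge d_a$ and
$\sum_{i\in U}d_i|x_{ji}|=O(2^{-a}/\sqrt M)$. Hence
$$
 \frac1{\Vol(U)}\Bigl(\sum_{i\in U}d_ix_{ji}\Bigr)^2=O(1/M).
$$
Summing over the clusters and over $j=1,\dots,k-1$, we obtain
$S_m^2\ge(k-1)(1-O(m/M))$, whereas $\eps_k<k-1$. So, for any fixed $m$ and $C<1$,
the inequality $S_m^2\le C\eps_k$ fails when $M$ is large.

\end{document}
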